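# Simple Questions Need Exponentially More Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A region query asks whether all examples of a pool that fall in a given region have a given label. Kontonis, Ma and Tzamos showed that a class of VC dimension $d$ can be learned on any pool of $n$ examples with $O(d\log n)$ such queries, taken from a family of VC dimension $O(d)$ that is fixed before the pool is seen. When queries are asked one at a time, simple regions are therefore as good as arbitrary ones in the worst case.

We ask whether this remains true when queries are asked in batches, and show that it fails by an exponential margin. With $n^{1/t+o(1)}$ queries per round, arbitrary regions learn every VC class in $t$ rounds. For query families of finite VC dimension, $\Theta(2^t)$ rounds are necessary and sufficient. Equivalently, the optimal exponent of $n$ for $r$ rounds changes from $1/r$ to $1/(\log_2 r\pm O(1))$. The upper bound is deterministic and uses a family of VC dimension $O(d)$. The lower bound holds for every family of finite VC dimension and for randomized learners, even if the labeler returns counterexamples.

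We also give the tight bound when $d$ is small, where simplicity multiplies the number of rounds by $\Theta(d)$. Finally, we determine the exact exponents for one, two and three rounds, which are $1$, $1$ and $2/3$.

## 1 Introduction

Labeling a dataset with the help of an expert has two costs: the number of questions asked, and the number of times the learner must wait for answers. Annotation jobs and calls to large models are usually sent in batches, so the second cost can dominate. In pool-based active learning, the learner holds a pool $S$ of $n$ unlabeled examples from a domain $\mathcal X$. It must recover their labels under an unknown $h^*$ from a known class $\mathcal H$.

**Active Learning with Simple Regions** Even very simple classes can require $\Omega(n)$ label queries. Kontonis, Ma and Tzamos [KMT24] let the learner ask instead whether a whole region has a given label. To keep the questions simple, they require the regions to come from a family of bounded VC dimension that does not depend on $S$. They prove that the optimal worst-case bound of $O(d\log n)$ queries survives this restriction. However, their learner waits for answers after every two queries. This suggests a question about the other cost.

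*Does restricting the learner to simple questions increase the number of rounds it needs?*

**Example: One Positive Point** Suppose exactly one example of $S$ is positive. With arbitrary regions, the learner numbers the examples. For each bit position, it asks whether all examples whose number has a $1$ in that position are negative. One round of $\lceil\log n\rceil$ queries finds the positive example. These regions are tailored to the pool, which the model of [KMT24] does not allow. The following definition adds rounds to that model.

**Definition 1.1 (Region Queries in Rounds).** A *region query* is a pair $(T,y)$ with $T\subseteq\mathcal X$ and $y\in\{\pm1\}$. Its answer is yes if $h^*(x)=y$ for all $x\in T\cap S$, and no otherwise. The VC dimension of a query family $Q$ is the VC dimension of its set of regions. An *$r$-round learner of width $m$* submits $r$ batches of at most $m$ queries from $Q$, where each batch may depend on the answers to earlier batches. It *learns $\mathcal H$ on $n$ examples* if, for every pool with $|S|\le n$ and every $h^*\in\mathcal H$, it labels all of $S$ correctly with probability at least $2/3$.

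This is the setting of the general theorems of [KMT24], in which the labeler answers with respect to the pool.

**One Positive Point (cont.)** Fix a linear order on $\mathcal X$ and allow only intervals. Splitting the current interval into $n^{1/r}$ parts in each round finds the positive example in $r$ rounds. This is slower than before, but it is no worse than what other classes force on every learner. For thresholds on a line, any region query amounts to a label query on an endpoint of $T\cap S$. A batch then has at most $m+1$ possible outcomes, so $(m+1)^r=\Omega(n)$ even with arbitrary regions. The natural benchmark is thus $n^{1/r}$.

*Can simple questions learn every VC class in $r$ rounds of width about $n^{1/r}$? If not, what is the right exponent?*

### 1.1 Our Results

**Characterizing the Number of Rounds** Arbitrary regions meet the benchmark. This follows from standard ideas, and we record it as a baseline.

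**Theorem 1.2.** *Let $\mathcal H$ have VC dimension $d$. For every $r\ge1$, a deterministic $r$-round learner of width $O(d\,n^{1/r}\log n)$ learns $\mathcal H$ on $n$ examples using arbitrary regions. If $\mathcal X$ is finite, the regions can be taken from a fixed family of size $|\mathcal X|^{O(d)}$.*

Our first main result is that simple questions also reach every positive exponent, in a number of rounds that depends on neither $d$ nor $n$.

**Theorem 1.3.** *Let $\mathcal H$ have VC dimension $d$. There is a query family $Q_{\mathcal H}$ of VC dimension $O(d)$ such that, for every integer $t\ge1$, a deterministic learner using $Q_{\mathcal H}$ learns $\mathcal H$ on $n$ examples in $15\cdot2^t$ rounds of width $O(d\,n^{1/t}\log n)$.*

Our second main result is that the exponential number of rounds, including the base $2$, cannot be avoided by any choice of a simple family.

**Theorem 1.4.** *For every $r\ge1$ there is a class $\mathcal H$ of VC dimension at most $4r$ with the following property. Let $Q$ be any query family of VC dimension at most $D$, where $D\ge1$. Every $r$-round learner that uses $Q$ and learns $\mathcal H$ on $n$ examples has width*
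$$m>\frac{n^{1/(\log_2 r+2)}}{320\,r^4D}.$$
*This holds even if the labeler accompanies each no with a counterexample of its choice.*

In particular, allowing the VC dimension of $Q$ to grow as $n^{o(1)}$ does not improve the exponent.

One motivation in [KMT24] for the VC dimension is that, on a finite domain, it gives queries of $O(d\log|\mathcal X|)$ bits. The queries of Theorem 1.2 are just as short. So short descriptions and small VC dimension give the same worst-case number of sequential queries, but exponentially different numbers of rounds.

**Classes of Small Dimension** The class in Theorem 1.4 has dimension growing with $r$. When $d$ is small, the price of simplicity is a factor of $\Theta(d)$.

**Theorem 1.5.**

1. *If $\mathcal H$ has VC dimension $d$ and $8\le m\le n$, a deterministic learner of width $m$ using $Q_{\mathcal H}$ learns $\mathcal H$ on $n$ examples in $O(d\log n/\log m)$ rounds.*
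2. *For every $d\ge2$ there is a class of VC dimension at most $d$ for which this is tight. If $Q$ has VC dimension at most $D$, $m\ge\max\{8,d,D,\log n\}$ and $\log n\ge24\log d\log m$, then every learner of width $m$ using $Q$ needs at least $d\log n/(96\log m)$ rounds.*

**The Optimal Exponents** Let $\alpha_r$ be the infimum of all $\alpha$ such that every class of finite VC dimension has a query family of finite VC dimension and an $r$-round learner of width $O(n^\alpha)$. With arbitrary regions, the corresponding exponent is $1/r$.

**Theorem 1.6.** *We have $\alpha_1=\alpha_2=1$ and $\alpha_3=2/3$. For every $r$,*
$$\log_2r-5\le 1/\alpha_r\le\log_2r+2.$$

| Setting | Quantity | Arbitrary regions | Finite VC dimension |
|---|---|---|---|
| width $n^{1/t+o(1)}$, $d\ge2^t$ | rounds | $t$ | $\Theta(2^t)$ |
| width $n^{1/t+o(1)}$, $2\le d\le2^{t/2}$ | rounds | $t$ | $\Theta(dt)$ |
| width $\log^2n$, $d\ge2$ | rounds | $\Theta\big(\frac{\log n}{\log\log n}\big)$ | $\Theta\big(\frac{d\log n}{\log\log n}\big)$ |
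| two rounds, all $d$ | exponent | $1/2$ | $1$ |
| three rounds, all $d$ | exponent | $1/3$ | $2/3$ |
| $r$ rounds, all $d$ | exponent | $1/r$ | $1/(\log_2r\pm O(1))$ |

Table 1: Worst-case bounds over classes of VC dimension at most $d$, as $n\to\infty$. All implied constants are absolute.

### 1.2 Connection with Other Models and Related Work

**Region Queries** Region queries are pool-based versions of Angluin's subset and superset queries [Ang88]. Variants that return counterexamples appear in [BH12, BCL+22]. The closest work is [KMT24], which introduced the VC restriction. The family $Q_{\mathcal H}$ is theirs, and Theorem 1.5(1) is a multiway version of their algorithm. Their lower bound concerns the total number of queries when $Q$ has smaller dimension than $\mathcal H$. Ours concerns rounds and applies however large the dimension of $Q$ is. To our knowledge, the effect of the VC restriction on rounds has not been studied before.

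**Learning in Parallel** Bshouty [Bsh97] proved lower bounds for learning formulas in parallel from membership and equivalence queries. Fischlin [Fis01] gave a hierarchy of rounds under cryptographic assumptions. For label queries on a pool, the $r$-round complexity is known for thresholds [BPR20] and for box partitions [BMSS26]. In both cases the exponent is $1/r$.

**Constrained Group Testing** Finding the errors of a known hypothesis by region queries is a group testing problem. It has been studied with interval tests in several stages [CDV05] and with axis-parallel boxes in one stage [BK20]. There the shape of the tests is prescribed and the defectives are few. Here the query family may be designed for the class, and the labeling may be dense.

**Techniques from Earlier Work** Theorem 1.2 uses isolation by pairwise independent hashing [VV86]. Theorem 1.3 combines $\varepsilon$-nets [HW87] with the scheme of solving a sample and then treating its violators [Cla95, KKT95].

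Using Ramsey theory to make an algorithm depend only on an order is the method of [Yao81], which has also been used in learning theory [ALMM19]. The fact that VC classes alternate boundedly often along homogeneous sequences is classical in model theory [Sim15]. We apply it through the Ramsey theorem for Steiner systems of [BNRR18]. Revealing one secret per round is a standard form of parallel lower bound [KUW88, Nem94].

**Organization of the Paper** Section 2 explains the algorithms and Section 3 explains the lower bounds. Section 4 lists open questions. Notation and complete proofs are in the appendices.

## 2 Labeling a Pool in Few Rounds

All our algorithms use one operation. To *test* a set $U$ against $g\in\mathcal H$, ask the two queries $(U\cap g^{-1}(y),y)$ for $y=\pm1$. Both are answered yes exactly when $g$ is correct on $U\cap S$.

### 2.1 Learning with Arbitrary Regions

Suppose that any two labelings consistent with the answers so far differ on at most $k$ examples. A random set of density about $1/k$ distinguishes two labelings at distance at least $k/B$ with probability $\Omega(1/B)$. So one batch of $O(Bd\log n)$ tests divides $k$ by $B$. Appendix B.1 gives the details.

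### 2.2 Learning with Simple Regions

The family $Q_{\mathcal H}$ can test only intervals of a fixed linear order, so random sets are not available. We sample intervals instead. In this overview we ignore factors of $d\log n$. The proofs are in Appendices B.2 and B.3.

Suppose we must label $m$ blocks of $m^i$ consecutive examples each. Cut them into $m^2$ blocks of length $m^{i-1}$, and label a sample of $m$ of these recursively. Any hypothesis that fits the sample is wrong on only about $m$ of the small blocks. We locate these by interval tests and label them with a second recursive call. Each call receives $m$ blocks, so the width stays fixed while the number of rounds doubles at each level.

Locating $m$ bad blocks among $m^2$ requires some spare width. With $m^{1-\varepsilon}$ bad blocks, it takes about $1/\varepsilon$ rounds. A fixed $\varepsilon$ would increase the base of the exponential, so we take $\varepsilon\approx1/i^2$ at level $i$. The losses in the exponent then have a bounded sum. The slow searches occur only near the root, where there are few calls.

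## 3 Lower Bounds on the Number of Rounds

### 3.1 Reducing Every Simple Family to Intervals

The hard class must be fixed before $Q$ is chosen. Its domain contains every finite uniform hypergraph in which two edges share at most one vertex. We call the edges *lines*. A hypothesis is a union of a few lines, subject to a condition that keeps the VC dimension linear in their number.

Take any finite ordered set partitioned into *parts*. Ramsey theory gives a pool of this shape, with each part on its own line, on which $Q$ is very weak. After $2D+1$ parts are deleted, each region is a union of $O(D)$ intervals. Thus a query can treat a few parts specially, and otherwise it only sees intervals. We prove this in Appendix C.1.

### 3.2 A Binary Counter Built from Masks

A positive part that the learner has not identified acts as a mask. Any interval that meets it contains a positive example, so the answer says nothing about the other examples in that interval.

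Masks let us double the difficulty of an instance. Take $M\gg m$ blocks and place the same instance in all of them, merging corresponding parts. In one secret block, add a second instance. Until the first instance is solved, every block contains an unidentified positive example, and the secret block looks like the others. So the two instances must be solved one after the other.

Each doubling multiplies the size of the pool by $2M$. After $j$ doublings, the target has $2^j$ parts, which the learner discovers in the order of a binary counter. Appendix C.2 analyzes this construction directly. Appendix C.3 uses smaller masks to obtain the exact exponents for two and three rounds.

## 4 Conclusion and Future Directions

In the worst case, bounded VC dimension costs nothing in the number of sequential region queries, but it costs exponentially in the number of rounds. Several questions remain.

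For width $n^{1/t+o(1)}$ and $2^{t/2}<d<2^t$, our proofs give $\Omega(d(t-\log d+1))$ and $O(\min\{dt,2^t\})$ rounds. These do not always match. *What is the right bound in this range, and what is $\alpha_r$ for $r\ge4$?*

Our hard class is combinatorial, and its hard pools lie in extremely large Ramsey hypergraphs. *Can halfspaces be learned with simple questions in $O(t)$ rounds of width $n^{1/t+o(1)}$, with a constant independent of the dimension?*

## Appendix A: Notation and Preliminaries

We write $\log$ for $\log_2$ and $[M]$ for $\{1,\dots,M\}$. Widths are positive integers. We place no restriction on computation. The learner knows $S$, so it can skip any query with $T\cap S=\emptyset$.

In the upper bounds we may assume $|S|=n\ge2$ and $d\ge1$. Let $\mathcal H_S$ be the set of labelings of $S$ induced by $\mathcal H$. Sauer's lemma gives $|\mathcal H_S|\le(n+1)^d$. Put
$$\lambda=\lceil2\ln|\mathcal H_S|\rceil+1=O(d\log n),\qquad\text{so that}\qquad|\mathcal H_S|^2e^{-\lambda}<1.\tag{1}$$

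Tests are defined in Section 2. A test *passes* if both of its answers are yes.

**The Query Family** Following [KMT24], fix a linear order on $\mathcal X$ and let
$$Q_{\mathcal H}=\big\{([x,x']\cap g^{-1}(y),\,y):\ x,x'\in\mathcal X,\ g\in\mathcal H,\ y\in\{\pm1\}\big\}.$$
On $s\ge d$ points its regions have at most $2(s^2+1)(es/d)^d$ traces, so its VC dimension is $O(d)$. A *block* is a set of consecutive examples of $S$. Any block can be tested against any $g\in\mathcal H$ using $Q_{\mathcal H}$. Testing a single example reveals its label.

**A Ramsey Theorem** For $u\ge3$, a *$u$-system* is a finite $u$-uniform hypergraph with linearly ordered vertices, in which distinct edges share at most one vertex. A *strong copy* of $F$ in $G$ is an induced subhypergraph of $G$ with two properties. It is isomorphic to $F$ by an order-preserving map, and every edge of $G$ that does not belong to it contains at most one of its vertices.

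**Theorem A.1 ([BNRR18, Theorem 1.8], for Steiner $(u,2)$-systems).** *For all $u$-systems $F,G$ and every $c\ge1$, there is a $u$-system $G^*$ with the following property. Whenever the strong copies of $F$ in $G^*$ are colored with $c$ colors, some strong copy of $G$ in $G^*$ has all its strong copies of $F$ in one color.*

## Appendix B: Missing Details in Section 2

### B.1 Proof of Theorem 1.2

Let $B=n^{1/r}$, and let $V\subseteq\mathcal H_S$ be the set of labelings consistent with the answers so far. Suppose $V$ has Hamming diameter at most $k$, where $1\le k\le n$. We show that one round reduces the diameter below $k/B$. Starting from $k=n$, after $r$ rounds the diameter is below $1$, so a single labeling remains.

Choose $g\in\mathcal H$ whose labeling lies in $V$. Let $U$ be a random set that contains the examples pairwise independently, each with the same probability $\eta\in[1/(8k),1/(4k)]$. For $h,h'\in V$, let $E$ and $E'$ be the subsets of $S$ on which they differ from $g$. Then $|E\cup E'|\le2k$. For each $x\in E\triangle E'$,
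$$\Pr\big[U\cap(E\cup E')=\{x\}\big]\ge\eta-2k\eta^2\ge\frac1{16k}.$$
These events are disjoint. On each of them, the test of $U$ against $g$ passes for exactly one of the targets $h,h'$. So a pair at distance at least $k/B$ is distinguished with probability at least $1/(16B)$.

With $\lceil16B\lambda\rceil$ independent tests, such a pair remains undistinguished with probability at most $e^{-\lambda}$. By (1), some list of this many tests distinguishes all such pairs. The learner submits that list, and the new diameter is below $k/B$.

If $\mathcal X$ is finite, identify it with a subset of $\mathbb Z_q$ for a prime $q\in[8|\mathcal X|,16|\mathcal X|]$. Take $U=\{x:(ax+b)\bmod q<\theta\}$, with $a,b$ independent and uniform in $\mathbb Z_q$ and $\theta=\lfloor q/(4k)\rfloor$. This distribution has the required properties. Over all $a,b,\theta,g$ and both labels, there are at most $2q^3|\mathcal H|=|\mathcal X|^{O(d)}$ regions. ∎

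### B.2 Proof of Theorem 1.3

We begin with the sampling step.

**Lemma 1.** *Let $\mathcal C$ be a set of at most $N$ disjoint blocks, and let $s\ge\lambda$ be an integer. There is $\mathcal N\subseteq\mathcal C$ with $|\mathcal N|\le s$ such that any two labelings in $\mathcal H_S$ that agree on all blocks of $\mathcal N$ differ on at most $\lambda N/s$ blocks of $\mathcal C$.*

*Proof.* Assume $\mathcal C\neq\emptyset$, and draw $s$ blocks independently and uniformly. Two labelings that differ on more than $\lambda N/s$ blocks agree on the sample with probability at most $(1-\lambda/s)^s\le e^{-\lambda}$. Now apply a union bound and (1). ∎

Cut $S$ from left to right into blocks of length $2^p$, allowing the last one to be shorter. Call these the blocks of *order* $p$. The partitions for different orders are nested. Define
$$\beta=\Big\lceil\frac{\log n}t\Big\rceil+4,\qquad\gamma_i=\Big\lceil\frac{\beta}{(i+2)(i+3)}\Big\rceil,\qquad s_i=\lambda2^{\beta-\gamma_i},$$
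$$p_0=0,\qquad p_{i+1}=p_i+\beta-2\gamma_i.$$
Note that $1\le\gamma_i\le\lceil\beta/6\rceil\le\beta/2$.

**Algorithm 1** $\mathrm{Label}(i,\mathcal B)$, where $\mathcal B$ is a set of at most $s_i$ blocks of order $p_i$.

1. If $i=0$, test every example in $\mathcal B$ separately and return.
2. Let $\mathcal C$ be the set of blocks of order $p_{i-1}$ inside the blocks of $\mathcal B$. Choose $\mathcal N\subseteq\mathcal C$ by Lemma 1 with $s=s_{i-1}$.
3. Run $\mathrm{Label}(i-1,\mathcal N)$. Choose $g\in\mathcal H$ that agrees with the labels found.
4. Test the blocks of $\mathcal B$ against $g$ in one round. While the current order $p$ exceeds $p_{i-1}$, split every block that just failed into blocks of order $\max\{p-\gamma_{i-1},p_{i-1}\}$, and test all of these against $g$ in one round.
5. Let $\mathcal D$ be the set of blocks of order $p_{i-1}$ that failed. Run $\mathrm{Label}(i-1,\mathcal D)$, and label the other blocks of $\mathcal C$ by $g$.

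**Lemma 2.** *$\mathrm{Label}(i,\mathcal B)$ labels all examples in $\mathcal B$ correctly. It has width at most $2\lambda2^\beta$ and uses at most $15\cdot2^i$ rounds.*

*Proof.* We use induction. A call at level $0$ makes at most $s_0\le\lambda2^\beta$ tests in one round.

Consider a call at level $i+1$. We have
$$|\mathcal C|\le s_{i+1}2^{\beta-2\gamma_i}\le\lambda2^{2\beta-2\gamma_i}=s_i^2/\lambda.$$
The first recursive call receives at most $s_i$ blocks, so it is correct, and $g$ agrees with $h^*$ on $\mathcal N$. By Lemma 1, $g$ makes an error on at most $s_i$ blocks of $\mathcal C$. A block fails its test exactly when it contains an error, so $\mathcal D$ consists of exactly these blocks. The second recursive call is therefore valid, and all labels are correct.

The first round of Step 4 makes at most $s_{i+1}\le\lambda2^\beta$ tests. In any round of that step, the failed blocks are disjoint and each contains a member of $\mathcal D$. So at most $s_i$ blocks fail, and the next round makes at most $s_i2^{\gamma_i}=\lambda2^\beta$ tests. Each test is two queries, which gives the width bound.

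The number of rounds in Step 4 is at most
$$1+\Big\lceil\frac{\beta-2\gamma_i}{\gamma_i}\Big\rceil\le(i+2)(i+3).$$
Let $r_i$ be the largest number of rounds used by a call at level $i$. Then $r_0=1$ and $r_{i+1}\le2r_i+(i+2)(i+3)$. Hence
$$\frac{r_i}{2^i}\le1+\sum_{l\ge0}\frac{(l+2)(l+3)}{2^{l+1}}=15.\qquad∎$$

*Proof of Theorem 1.3.* Since $\sum_{i\ge0}\frac1{(i+2)(i+3)}=\frac12$, we have $\sum_{i=0}^t\gamma_i\le\beta/2+t+1$. Therefore
$$p_t+\beta-\gamma_t\ \ge\ (t+1)\beta-2\sum_{i=0}^t\gamma_i\ \ge\ t\beta-2t-2\ \ge\ \log n.$$
So $S$ has at most $2^{\beta-\gamma_t}\le s_t$ blocks of order $p_t$. Run $\mathrm{Label}(t,\cdot)$ on all of them. By Lemma 2, this labels $S$ in at most $15\cdot2^t$ rounds, with width at most $2\lambda2^\beta\le64\lambda n^{1/t}$. ∎

### B.3 Proof of Theorem 1.5(1)

Write the labelings in $\mathcal H_S$ as binary strings, following the order of $S$. One test decides whether the target extends a given prefix of one of these strings. Let $V$ be the set of strings consistent with the answers so far, and let $q=\lfloor m/2\rfloor\ge4$.

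Initially no string of $V$ is assigned. While some prefix, possibly empty, has at least $|V|/q$ unassigned extensions in $V$, choose a longest such prefix and assign these extensions to it. At most $q$ prefixes are chosen.

A chosen prefix of full length receives one string. Any other chosen prefix receives fewer than $2|V|/q$ strings, since each of its two one-letter extensions had fewer than $|V|/q$ unassigned strings. Fewer than $|V|/q$ strings remain unassigned at the end.

Test all chosen prefixes in one round. The target is assigned to the first chosen prefix whose test passes, and it is unassigned if none passes. So at most $\max\{1,2|V|/q\}$ candidates remain. After $\lceil\log|\mathcal H_S|/\log(q/2)\rceil=O(d\log n/\log m)$ rounds, only the target is left. ∎

## Appendix C: Missing Details in Section 3

### C.1 The Hard Class and Its Pools

Let $\mathcal X$ be the disjoint union of all $u$-systems, for all $u\ge3$, taking one from each isomorphism class. This set is countable. Call the edges *lines*.

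A set of lines is a *strong matching* if its lines are pairwise disjoint and every other line contains at most one point of their union. A subset of a strong matching is again a strong matching. Let $\mathcal H_k$ consist of the hypotheses whose positive set is the union of a strong matching of at most $k$ lines.

**Lemma 3.** *$\mathcal H_k$ has VC dimension at most $2k$.*

*Proof.* Let $A$ be shattered. Then $A$ lies in the union of a strong matching $\mathcal L$ of at most $k$ lines. For each line of $\mathcal L$ that meets $A$, delete one of its points from $A$. The remaining set $A'$ has at least $|A|-k$ points.

Some hypothesis has trace $A'$ on $A$. It cannot use a line of $\mathcal L$ that meets $A$, because such a line contains a deleted point. Every other line contains at most one point of $A$. Hence $|A'|\le k$. ∎

A *template* is a nonempty finite linearly ordered set $P$, partitioned into *parts*.

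**Lemma 4.** *Let $Q$ be a query family over $\mathcal X$ of VC dimension at most $D$. Every template $P$ can be identified with a pool in $\mathcal X$ so that the following hold.*

*(a) For every $k$, each union of at most $k$ parts is the set of positive examples in $P$ of some member of $\mathcal H_k$.*

*(b) For no region $T$ of $Q$ are there points $x_1<\dots<x_{2D+2}$, in distinct parts of $P$, that alternate between $T$ and its complement.*

*Proof.* Add new points so that all parts have the same size $u\ge3$, and extend the order arbitrarily. The enlarged parts are the edges of a $u$-system $G$. Let $F$ be the $u$-system with $D+1$ vertices and no edges. Take $G^*$ from Theorem A.1 with $2^{D+1}$ colors, and regard it as one of the systems that make up $\mathcal X$.

No $D+1$ points are shattered by $Q$. Color each strong copy $v_1<\dots<v_{D+1}$ of $F$ in $G^*$ by a pattern $\pi\in\{0,1\}^{D+1}$ that no region of $Q$ induces on it. Identify $G$ with a strong copy in which all strong copies of $F$ have the same color. This places $P$ in $\mathcal X$. The edges of $G$ form a strong matching, which proves (a).

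Suppose that $T$ and $x_1<\dots<x_{2D+2}$ violate (b). Any $D+1$ of these points form a strong copy of $F$ in $G$, since they lie in distinct edges. Let $\pi$ be the common color of these copies. From each pair $x_{2i-1},x_{2i}$, select the point whose membership in $T$ is $\pi_i$. Then $T$ induces $\pi$ on the selected points, contrary to the definition of their color. ∎

We next describe what a query can reveal on such a pool. For $W\subseteq P$, let $\overline W$ be the union of the parts that meet $W$. The *gaps* of $W$ are the maximal intervals of $P$ that are disjoint from $W$. For a union of parts $Y$, define
$$\mathrm{view}_W(Y)=\big(Y\cap W,\ \{\text{gaps of }W\text{ that meet }Y\setminus\overline W\}\big).$$

**Lemma 5.** *Let $P$ be as in Lemma 4, and fix $k$. Every region $T$ of $Q$ has a set $W(T)\subseteq P$ of at most $2D+k+2$ points with the following property. If the positive set $Y$ is a union of at most $k$ parts, then $\mathrm{view}_{W(T)}(Y)$ determines the answers to $(T,-1)$ and $(T,+1)$. Moreover, $(T,+1)$ is answered yes exactly when $T\cap W(T)\subseteq Y$.*

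*Proof.* Let $x_1=\min P$. Given $x_1,\dots,x_i$, let $x_{i+1}$ be the least point after $x_i$ that lies outside their parts and differs from $x_i$ in membership in $T$. Stop when there is no such point. By Lemma 4(b), at most $2D+1$ points are selected.

Next, select one point of $T$ from each part that meets $T$, stopping if $k+1$ parts have been used. Let $W=W(T)$ consist of all selected points.

Let $J$ be a gap of $W$, and let $x_i$ be the last point of the first sequence that precedes $J$. By the choice of $x_{i+1}$, or by the stopping rule, every point of $J\setminus\overline W$ has the same membership in $T$ as $x_i$. Thus $J\setminus\overline W$ is contained in $T$ or disjoint from $T$. The second component of the view therefore determines whether $T$ meets $Y\setminus\overline W$. The first component determines $Y\cap\overline W=\overline{Y\cap W}$. Together they determine the answer to $(T,-1)$.

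The answer to $(T,+1)$ is yes exactly when $T\cap P\subseteq Y$. If $T$ meets at most $k$ parts, then $T\cap W$ meets each of them, so this is equivalent to $T\cap W\subseteq Y$. If $T$ meets more than $k$ parts, both inclusions fail. ∎

In each lower bound below, we fix a pool by Lemma 4 and choose a random target. We then show that every deterministic learner succeeds with probability at most $1/2$. By averaging, every randomized learner succeeds with probability at most $1/2$ on some target. We extend deterministic learners arbitrarily to inconsistent sequences of answers, keeping the same bounds on rounds and width.

### C.2 Proofs of Theorem 1.4 and Theorem 1.5(2)

Both follow from one statement.

**Theorem C.1.** *Let $j\ge0$ and $a,D,m\ge1$ be integers, and put $R=a2^j$. For every query family $Q$ over $\mathcal X$ of VC dimension at most $D$, there is a pool of at most $(20R^4Dm)^{j+a}$ examples with the following property. Every learner of width $m$ that uses $Q$ and has fewer than $R$ rounds fails with probability at least $1/2$ for some target in $\mathcal H_{2^j}$. If $a=1$, this also holds when the labeler returns counterexamples of its choice.*

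**The Template** Let $M=10R^4Dm$, and let
$$P=([M]\times\{0,1\})^j\times[M]^a$$
with the lexicographic order. Its size is $2^jM^{j+a}\le(20R^4Dm)^{j+a}$. Write a point as
$$(b_1,\omega_1,\dots,b_j,\omega_j,c_1,\dots,c_a).$$
Call $\omega\in\{0,1\}^j$ its *type*, and call the numbers $b_s$ and $c_i$ its *digits*. Two points are in the same part if they have the same type, the same $c_1,\dots,c_a$, and the same $b_s$ for every $s$ with $\omega_s=1$. Thus $b_s$ ranges freely within a part when $\omega_s=0$.

**The Targets** A *step* is a pair $(\omega,i)\in\{0,1\}^j\times[a]$. Order the $R$ steps lexicographically. A *secret* $z$ assigns a value $z_e\in[M]$ to each step $e$. For a type $\omega$ and $s\in[j]$, put
$$\omega^{(s)}=\omega_1\cdots\omega_s0\cdots0,$$
so that $\omega^{(s)}\le\omega$. Let $C_\omega(z)$ be the part of type $\omega$ given by
$$c_i=z_{(\omega,i)}\quad\text{for }i\in[a],\qquad b_s=z_{(\omega^{(s)},1)}\quad\text{whenever }\omega_s=1.$$
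The positive set is $Y(z)=\bigcup_\omega C_\omega(z)$. It is a union of $2^j$ parts, one of each type. Their digits $c_i$ determine $z$, so distinct secrets give distinct labelings.

Say that $W\subseteq P$ is *blind to $z$ from step $e$* if no digit of any point of $W$ equals $z_{e'}$ for any $e'\ge e$.

**Lemma 6.** *Fix $W$ and a step $e=(\omega,i)$. For every secret $z$ to which $W$ is blind from step $e$,*
$$\mathrm{view}_W(Y(z))=\mathrm{view}_W\Big(\bigcup_{\omega'\le\omega}C_{\omega'}(z)\Big).\tag{2}$$
*Among such secrets, this view depends only on $(z_{e'})_{e'\le e}$.*

*Proof.* If $\omega'\ge\omega$, every point of $C_{\omega'}$ has the digit $z_{(\omega',a)}$, and $(\omega',a)\ge e$. So $C_{\omega'}$ misses $W$, and hence it misses $\overline W$. Its only contribution to the view is the set of gaps that it meets.

Let $\omega'>\omega$ and $x\in C_{\omega'}$. Let $s$ be the first position where the two types differ, so that $\omega_s=0$ and $\omega'_s=1$. Let $J$ be the set of points that agree with $x$ in all coordinates up to and including $b_s$. This is an interval of $P$, and it has two properties.

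- *$J$ misses $W$.* All its points have the digit $z_{(\omega'^{(s)},1)}$, and $\omega'^{(s)}>\omega$.
- *$J$ meets $C_\omega$.* The two types agree before position $s$, so $C_\omega$ and $C_{\omega'}$ impose the same conditions on the coordinates preceding $b_s$. Since $\omega_s=0$, the part $C_\omega$ imposes no condition on $b_s$. The later coordinates are free in $J$.

So the gap containing $x$ already meets $C_\omega$. This proves (2).

For $\omega'<\omega$, the part $C_{\omega'}$ is determined by steps before $e$. It remains to consider the gaps that meet $C_\omega$. The set of prefixes $(b_1,\omega_1,\dots,b_j,\omega_j,c_1,\dots,c_i)$ of its points is determined by steps up to $e$. Each such prefix defines an interval of $P$. This interval misses $W$, because all its points have the digit $c_i=z_e$. The gaps that meet $C_\omega$ are exactly the gaps containing these intervals. ∎

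*Proof of Theorem C.1.* Place $P$ in $\mathcal X$ by Lemma 4, and apply Lemma 5 with $k=2^j$. Then $|W(T)|\le2D+R+2\le5DR$. Number the steps $1,\dots,R$ in order, and choose $z$ uniformly from $[M]^R$. Fix a deterministic learner with at most $R-1$ rounds.

We define a *simulated run*. A query $(T,y)$ in round $e$ is answered as for a secret $z'$ that agrees with $z$ on steps $1,\dots,e$ and to which $W(T)$ is blind from step $e$. By Lemmas 5 and 6, the choice of $z'$ does not matter. If there is no such $z'$, the answer is yes.

By induction, the answers in round $e$ of this run depend only on $z_1,\dots,z_e$. The queries in round $e$ depend only on $z_1,\dots,z_{e-1}$. In particular, the simulated output is independent of $z_R$, so it equals $Y(z)$ with probability at most $1/M$.

The sets $W(T)$ for the queries of round $e$ contain at most $5DRm$ points in total. Each point has $j+a\le R$ digits. The values $z_e,\dots,z_R$ are uniform and independent of these points. So the probability that one of these sets is not blind to $z$ from step $e$ is at most $5DR^3m/M$.

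If this happens in no round, then $z'=z$ is always a valid choice, and the real run coincides with the simulated one. The learner therefore succeeds with probability at most
$$(R-1)\frac{5DR^3m}M+\frac1M\le\frac{5DR^4m}M=\frac12.$$

Now let $a=1$, so that steps correspond to types. The labeler chooses counterexamples as follows.

- For $(T,+1)$, it returns the least point of $(T\cap W(T))\setminus Y(z)$. By Lemma 5, this point exists whenever the answer is no. It is determined by the view.
- For $(T,-1)$, it takes the least $\omega'$ such that $T$ meets $C_{\omega'}(z)$, and returns the least point of the intersection.

Suppose that $W(T)$ is blind to $z$ from step $e=(\omega,1)$. In the second case, (2) and Lemma 5 show that $\omega'\le\omega$. Since $a=1$, all parts $C_{\omega'}$ with $\omega'\le\omega$ are determined by $z_1,\dots,z_e$. So in both cases the counterexample depends only on $z_1,\dots,z_e$. The argument above now applies unchanged, with the counterexamples included in the answers. ∎

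*Proof of Theorem 1.4.* Apply Theorem C.1 with $a=1$ and $j=\lfloor\log r\rfloor+1$, so that $r<R\le2r$. By Lemma 3, $\mathcal H_{2^j}$ has VC dimension at most $4r$. The pool has at most $(320r^4Dm)^{\log r+2}$ examples. If $m$ violated the claimed bound, this number would be at most $n$, and the learner would fail with probability at least $1/2$. ∎

*Proof of Theorem 1.5(2).* We may assume $D\ge1$. Let $j=\lfloor\log d\rfloor-1$. Then $\mathcal H_{2^j}$ has VC dimension at most $d$, and $2^j\ge d/4$. Put $\tau=\log n/\log m$ and $a=\lfloor\tau/12\rfloor-j$. Since $\tau\ge24\log d$,
$$a\ge\tau/12-\log d\ge\tau/24\ge1.$$
Also $R=a2^j\le d\log n\le m^2$, so $20R^4Dm\le20m^{10}\le m^{12}$. The pool of Theorem C.1 therefore has at most $m^{12(j+a)}\le n$ examples. It requires $R\ge d\tau/96$ rounds. ∎

**The First Two Rows of Table 1** Fix $d,t\ge2$ and a family of finite VC dimension. If $j+a=t-1$, the pool of Theorem C.1 has $O(m^{t-1})$ examples. For $m=n^{1/t+o(1)}$ and large $n$, this is at most $n$.

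For $d\ge2^t$, taking $j=t-2$ gives a lower bound of $2^{t-2}$ rounds. For $d<2^t$, taking $j=\lfloor\log d\rfloor-1$ gives at least $\frac d4(t-\lfloor\log d\rfloor)$ rounds, which is at least $dt/8$ when $d\le2^{t/2}$. The matching upper bounds are Theorem 1.3 and Theorem 1.5(1).

### C.3 Proof of Theorem 1.6

**General $r$** Testing every example separately shows that $\alpha_r\le1$. This gives $1/\alpha_r\ge\log r-5$ for $r\le64$. For larger $r$, apply Theorem 1.3 with $t=\lfloor\log(r/15)\rfloor\ge\log r-5$. Theorem 1.4 gives $1/\alpha_r\le\log r+2$.

**Three Rounds Suffice for Exponent $2/3$** Let $q=\lceil n^{1/3}\rceil$, and cut $S$ into at most $q^2$ blocks of length at most $q$. Choose at most $\lambda q$ of them by Lemma 1. In the first round, test all their examples separately, and then choose a consistent $g\in\mathcal H$. In the second round, test every block against $g$. At most $q$ blocks fail. In the third round, test all examples of the failed blocks separately. The width is $O(\lambda q^2)$, so $\alpha_3\le2/3$.

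**Setup for the Lower Bounds** Fix $k\ge1$, the class $\mathcal H_{k+2}$, a family $Q$ of VC dimension at most $D$, and a width $m$. Apply Lemma 5 to unions of at most $k+2$ parts, so that $|W(T)|\le A:=2D+k+4$. Let $K=\lceil A(4m)^{1/k}\rceil$.

Both templates below have $K$ distinguished parts, called *rows*. Let $Y_0$ be the union of $k$ rows drawn independently and uniformly. We use two facts about a fixed batch of at most $m$ queries.

(i) *With probability at least $3/4$, each set $W(T)$ of the batch misses at least one of the drawn rows.* Indeed, one such set meets all of them with probability at most $(A/K)^k\le1/(4m)$.

(ii) *Let $Y'$ be a fixed union of at most $k+1$ parts. As $\{x\}$ ranges over the one-point parts, the answers to the batch for the positive set $Y'\cup\{x\}$ take at most $3Am$ values.* Indeed, let $W^*$ be the union of the sets $W(T)$. All the views are determined by which point of $W^*$ equals $x$, or by which gap of $W^*$ contains $x$. There are at most $2Am+1$ possibilities.

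**Two Rounds** Let $N=16Am$ and $P=[N]\times\{0,1,\dots,K\}$, ordered lexicographically. The rows are $[N]\times\{i\}$ for $i\in[K]$, and each point $(b,0)$ is a part by itself. The target is $Y=Y_0\cup\{(b^*,0)\}$, with $b^*$ uniform in $[N]$ and independent of $Y_0$.

Suppose that $W$ misses a drawn row and contains no point with first coordinate $b^*$. Then the gap containing $(b^*,0)$ also contains a point of that row, and this point lies outside $\overline W$. So $\mathrm{view}_W(Y)=\mathrm{view}_W(Y_0)$. By (i), the first batch is answered as for $Y_0$, except with probability at most $1/4+Am/N$.

The second batch that follows these answers does not depend on $b^*$. By (ii), for each $Y_0$ it leads to the correct output for at most $3Am$ values of $b^*$. The success probability is therefore at most $1/4+4Am/N=1/2$.

The pool has $O_{k,D}(m^{1+1/k})$ examples, so $\alpha_2\ge1/(1+1/k)$. Letting $k\to\infty$ gives $\alpha_2=1$, and hence $\alpha_1=1$.

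**Three Rounds** Let $N=\lceil\sqrt{28Am}\,\rceil$ and $P=[N]^3\times\{-1,0,1,\dots,K\}$, ordered lexicographically. Write its points as $(b,u,v,i)$. The parts are:

- the rows $[N]^3\times\{i\}$ for $i\in[K]$;
- the sets $C_{u,v}=\{(b,u,v,0):b\in[N]\}$;
- the single points $(b,u,v,-1)$.

Draw $b^*,u^*,v^*,v'$ uniformly from $[N]$, independently of each other and of $Y_0$. Put
$$Y_1=Y_0\cup C_{u^*,v^*},\qquad Y=Y_1\cup\{(b^*,u^*,v',-1)\}.$$
The target is $Y$. Call $W$ *lucky* if it contains a point with $(u,v)=(u^*,v^*)$ or a point with $(b,u)=(b^*,u^*)$. A set of at most $A$ points that is independent of $(b^*,u^*,v^*)$ is lucky with probability at most $2A/N^2$.

Suppose that $W$ is not lucky. Then $C_{u^*,v^*}$ misses $\overline W$. The interval with prefix $(b^*,u^*)$ misses $W$, and it contains both $(b^*,u^*,v',-1)$ and $(b^*,u^*,v^*,0)$. Hence $\mathrm{view}_W(Y)=\mathrm{view}_W(Y_1)$.

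Suppose in addition that $W$ misses a drawn row. Each point of $C_{u^*,v^*}$ lies in an interval with prefix $(b,u^*,v^*)$, which misses $W$ and meets that row. Hence also $\mathrm{view}_W(Y_1)=\mathrm{view}_W(Y_0)$.

Consider the simulated run whose three rounds are answered as for $Y_0$, $Y_1$ and $Y$, in this order. Its first two batches depend only on $Y_0$. By (i) and the two equalities above, it coincides with the real run except with probability at most $1/4+4Am/N^2$.

Its first two rounds of answers and its third batch do not depend on $(b^*,v')$. By (ii), for fixed $Y_0,u^*,v^*$, its output is correct for at most $3Am$ of the $N^2$ values of this pair. The success probability is therefore at most $1/4+7Am/N^2\le1/2$.

The pool has $N^3(K+2)=O_{k,D}(m^{3/2+1/k})$ examples, so $\alpha_3\ge1/(3/2+1/k)$. Letting $k\to\infty$ gives $\alpha_3=2/3$. ∎
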